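# A risk aversion threshold for stationary policies in dynamic programming with the CES aggregator and unbounded utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaśkiewicz and Nowak proved that a Markov decision process with the *CES* aggregator and the entropic certainty equivalent has an optimal stationary policy. They assume compactness, continuity and a per-period utility bounded away from zero and infinity. We show that, for a *CES* exponent $p\in(0,1)$, the upper bound cannot be replaced by the usual weighted-norm condition. In a countable two-action model satisfying that condition, no Markov policy secures a fixed positive fraction of the value at all initial states.

We then find the exact boundary of this phenomenon for $p\in(0,1)$ and utilities bounded away from zero. Consider a quasi-arithmetic certainty equivalent whose relative risk aversion is non-negative and non-decreasing, with limit $\bar R$. Compactness, continuity and the weighted-norm condition guarantee an optimal stationary policy if and only if $\bar R\le1$. On countable state spaces, a finite value guarantees uniformly nearly optimal stationary policies if and only if $\bar R<1$, and one bit of memory is enough for every $\bar R$. For $\bar R\ge1$ there are models on a closed subset of the line in which no finite memory is enough. All policies are Borel measurable and non-randomised.

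## 1. Introduction

In discounted dynamic programming one can usually restrict attention to stationary policies. For time additive preferences this goes back to Blackwell [2], who assumed bounded utilities. Wessels [18] showed that it is enough to dominate the utility by a weight function whose expectation does not grow too fast.

Jaśkiewicz and Nowak [8] recently developed the bounded theory for the Bellman equation

$$v(s)=\sup_{a\in A(s)}\left[(1-\beta)u(s,a)^p+\beta\left(\phi^{-1}\Big(\int_S\phi(v(s'))\,q(ds'|s,a)\Big)\right)^{p}\right]^{1/p}.\tag{1}$$

Their main case is $\phi(z)=-e^{rz}$ with $r<0$, which gives the entropic certainty equivalent. They also treat power functions. Assuming $0<b_0\le u\le b_1$, they prove that the Bellman and Koopmans equations have unique solutions. Under compactness and continuity conditions they obtain an optimal stationary policy.

In this paper we ask how far the bound $u\le b_1$ can be relaxed. We take $p\in(0,1)$; Section 6 explains why existence of an optimal policy is easy for $p<0$. The proofs in [8] rest on subhomogeneity of the certainty equivalent. This holds when the relative risk aversion $R(z)=-z\phi''(z)/\phi'(z)$ is non-decreasing [12]. We therefore consider all smooth concave $\phi$ with this property. The answer depends only on $\bar R=\lim_{z\to\infty}R(z)$.

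| Is the conclusion guaranteed? | $\bar R<1$ | $\bar R=1$ | $\bar R>1$ |
|---|---|---|---|
| An optimal stationary policy, given compactness, continuity and a weight function | yes | yes | no |
| Uniformly nearly optimal stationary policies, given countably many states and a finite value | yes | no | no |
| The same as the preceding row, with one bit of memory | yes | yes | yes |

The entropic certainty equivalent has $\bar R=\infty$. Each negative entry comes from a stopping problem in which every Markov policy, at suitable initial states, earns an arbitrarily small fraction of the value. An uncountable version defeats every Borel policy that uses a clock and a finite memory.

Several papers study unbounded recursive utilities. Bäuerle and Jaśkiewicz [1] use a weighted norm with the entropic operator and the additive aggregator, relying on the monotone structure of a growth model. Power functions are treated in [9,16], and for positive exponents a change of variables leads to a contraction [9]. Christensen [5] and Montrucchio and Stanca [13] study existence and uniqueness of the utility of a given unbounded consumption process, rather than the choice of a policy.

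The second row of the table extends the theorem of Ornstein [15] on expected total non-negative rewards. Cavazos-Cadena and Montes-de-Oca [4] proved a denumerable version for the exponential utility of the total reward, when the agent is risk-averse and the value is bounded. Nowak and Raghavan [14] showed that Ornstein's theorem fails in stochastic games. For countable reachability games with finite action sets, Kiefer et al. [11] proved that one bit of memory is sufficient and in general necessary. Their result is the model for our third row. Our examples have a single decision maker and two-point transition laws, and they also exclude the use of a clock. On Borel spaces, the inadequacy of stationary plans in gambling problems is due to Blackwell and Ramakrishnan [3].

The main new tool is Lemma 4. In additive models, one combines a subsolution $x$ and a supersolution $v$ into the subsolution $(x-k(v-x))^+$. We construct a non-linear substitute for this operation whenever $\bar R\le1$. It yields all the positive entries in the first two rows.

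Sections 2 and 3 contain the preliminaries and the model. The theorems are stated in Section 4 and applied to particular certainty equivalents in Section 5. Section 6 concludes, and the proofs are in the Appendix (Section 7).

## 2. Preliminaries

Let $\phi:(0,\infty)\to\mathbb R$ be twice continuously differentiable with $\phi'>0$. We assume throughout:

**(R)** The function $R(z)=-z\phi''(z)/\phi'(z)$ is non-negative and non-decreasing.

Put $\bar R:=\sup_zR(z)\in[0,\infty]$. We shall often use the identity

$$\frac{\phi'(\lambda z)}{\phi'(z)}=\exp\Big(-\int_1^\lambda R(tz)\frac{dt}{t}\Big),\qquad \lambda,z>0.\tag{2}$$

Extend $\phi$ to $[0,\infty]$ by limits. For a probability measure $\mu$ and a measurable $v\ge0$, let $M_\mu(v):=\phi^{-1}(\int\phi(v)\,d\mu)$. Wherever we use this notation, $\phi(v)$ is bounded below or has an integrable majorant.

The subhomogeneity in the first lemma is known, see [12].

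**Lemma 1.** *For $c\in(0,1]$, the ratio $\phi'(cz)/\phi'(z)$ is non-decreasing in $z$, and $M_\mu(cv)\ge cM_\mu(v)$. Moreover, $M_\mu(v)\le\int v\,d\mu$.*

**Proof.** The first claim follows from (2). It says that $\zeta\mapsto\phi(c\phi^{-1}(\zeta))$ is convex. Apply Jensen's inequality to this function and to the concave function $\phi$. $\Box$

For the next lemma see Appendix D in [7] and Proposition 10.1 in [17]. The unbounded case follows from the bounded one by composition with $\arctan$.

**Lemma 2.** *Let $s\mapsto A(s)$ be an upper semicontinuous correspondence between Borel spaces, with non-empty compact values and graph $\mathbb K$.*

*(a) If $g:\mathbb K\to\mathbb R$ is upper semicontinuous, so is $s\mapsto\max_{a\in A(s)}g(s,a)$, and a Borel selector attains the maxima.*

*(b) For a non-increasing sequence of such functions, the limit and the maximum over $A(s)$ commute.*

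We also need the theorem of Galvin and Prikry [6]. The family $[\mathbb N]^\infty$ of infinite sets of positive integers is regarded as a subspace of $\{0,1\}^{\mathbb N}$.

**Lemma 3.** *For every Borel map from $[\mathbb N]^\infty$ to a finite set, there is $X\in[\mathbb N]^\infty$ such that the map is constant on the infinite subsets of $X$.*

## 3. The model and recursive utility

Fix $p,\beta\in(0,1)$, and put $\gamma:=\beta^{1/p}$ and $W(x,y):=[(1-\beta)x^p+\beta y^p]^{1/p}$. A *model* consists of:

- (i) Borel spaces $S$ of states and $A$ of actions;
- (ii) a Borel set $\mathbb K\subset S\times A$ with non-empty sections $A(s)$;
- (iii) a Borel transition probability $q$ from $\mathbb K$ to $S$;
- (iv) a Borel per-period utility $u:\mathbb K\to[1,\infty)$.

The lower bound $1$ is a normalisation. A bound $b_0>0$ reduces to it on replacing $u$ by $u/b_0$ and $\phi(z)$ by $\phi(b_0z)$, which leaves $\bar R$ unchanged.

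As in [8], a *policy* is a sequence of Borel maps from histories to available actions. Let $\Phi$ be the set of Borel selectors of $A(\cdot)$. A *Markov policy* is a sequence $(f_n)$ in $\Phi$. It is *stationary* if the sequence is constant.

A *finite-memory policy* is given by a finite set $Q$ and Borel maps

$$m_1=\mu_1(s_1),\qquad a_n=f_n(s_n,m_n),\qquad m_{n+1}=\mu_{n+1}(s_n,m_n,s_{n+1}),$$

where $m_n\in Q$. The maps may depend on $n$, so the agent has a clock. We speak of a *one-bit policy* if $|Q|=2$ and the maps $f_n,\mu_{n+1}$ do not depend on $n\ge1$.

Write $M(v)(s,a):=M_{q(\cdot|s,a)}(v)$ and

$$H(s,a,v):=W(u(s,a),M(v)(s,a)),\quad \mathcal T_fv(s):=H(s,f(s),v),\quad \mathcal Tv(s):=\sup_{a\in A(s)}H(s,a,v).$$

Lemma 1 and $u\ge1$ give a form of the strong subhomogeneity used in [8]:

$$H(s,a,cv)^p\ge c^pH(s,a,v)^p+(1-c^p)(1-\beta),\qquad 0<c\le1.\tag{3}$$

The $n$-period utility $U_n(\pi)$ is obtained by applying $H$ backwards along histories, starting from the continuation value $0$. For a Markov policy, $U_n(\pi)=\mathcal T_{f_1}\cdots\mathcal T_{f_n}0$. These functions increase with $n$, and $U_n(\pi)^p\ge1-\beta^n$. The *recursive utility* and the *value* are

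$$U(\pi):=\lim_nU_n(\pi)\ge1,\qquad v^*(s):=\sup_\pi U(\pi)(s).$$

By monotone convergence, $U(f)$ solves the *Koopmans equation* $v=\mathcal T_fv$. For a Borel function $w\ge0$, backward induction gives

$$\mathcal T_fw\le w\ \Rightarrow\ U(f)\le w,\qquad\qquad \mathcal Tw\le w\ \Rightarrow\ v^*\le w.\tag{4}$$

**Definition 1.** If $v^*$ is finite, the *efficiency* of a policy $\pi$ is
$$\operatorname{eff}(\pi):=\inf_{s\in S}\frac{U(\pi)(s)}{v^*(s)}.$$

A policy is optimal in the sense of [8] exactly when its efficiency is $1$. If the efficiency is $0$, then the loss $v^*-U(\pi)$ is also unbounded, because $U(\pi)\ge1$.

## 4. Stationary policies and risk aversion

### 4.1. Models with a weight function

Conditions (U1)–(U3) below are those of [8]. Condition (W) is the weighted-norm condition, adapted to the *CES* aggregator.

- **(U1)** The correspondence $s\mapsto A(s)$ is compact-valued and upper semicontinuous.
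- **(U2)** The utility $u$ is upper semicontinuous.
- **(U3)** For bounded continuous $v$, the map $(s,a)\mapsto\int v\,dq(\cdot|s,a)$ is continuous.
- **(W)** There are a continuous $\omega:S\to[1,\infty)$ and $\kappa\ge1$, with $\beta\kappa^p<1$, such that
$$u(s,a)\le\omega(s),\qquad\int_S\omega(s')\,q(ds'|s,a)\le\kappa\,\omega(s),\qquad(s,a)\in\mathbb K,$$
and the integral is continuous on $\mathbb K$.

Let $\mathcal M_\omega$ be the set of non-negative Borel functions $v$ for which $v/\omega$ is bounded. Under (W) we have $v^*\le B_0\omega$ for a constant $B_0$, whatever $\bar R$ is (see Appendix B).

**Theorem 1.** *Let $\bar R\le1$, and assume (U1)–(U3) and (W). Then:*

*(a) for each $f\in\Phi$, $U(f)$ is the only solution to the Koopmans equation in $\mathcal M_\omega$;*

*(b) $v^*$ is upper semicontinuous and is the only solution to (1) in $\mathcal M_\omega$, and an optimal stationary policy exists.*

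Above the threshold, even approximate optimality is lost. Call a model *elementary* if it satisfies (U1)–(U3), $A$ has two elements, $u$ and $A(\cdot)$ are locally constant, and each $q(\cdot|s,a)$ is carried by at most two points.

**Theorem 2.** *Let $\bar R>1$. For all $p,\beta\in(0,1)$ there are two elementary models, both satisfying (W) with $\kappa=1$, such that:*

*(a) in the first, $S$ is countable and every Markov policy has efficiency $0$;*

*(b) in the second, $S$ is a closed subset of $\mathbb R$ and every finite-memory policy has efficiency $0$.*

**Remark 1.** Since $\kappa=1$, the expected utility in every period is at most $\omega(s_1)$, under every policy. By Theorem 1, the same primitives admit an optimal stationary policy for every agent with $\bar R\le1$.

### 4.2. Countable models with a finite value

We now drop (U1)–(U3) and (W). The action sets are arbitrary, so optimal policies need not exist.

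**Theorem 3.** *Let $\bar R<1$. If $S$ is countable and $v^*$ is finite, then for every $\varepsilon\in(0,1)$ some stationary policy has efficiency at least $1-\varepsilon$.*

The inequality $\bar R<1$ has to be strict.

**Theorem 4.** *Let $\bar R=1$. For all $p,\beta\in(0,1)$ there are two elementary models with finite values that have properties (a) and (b) of Theorem 2, respectively.*

The last theorem shows that the countable examples cannot be strengthened to require more memory.

**Theorem 5.** *Let $\bar R\in[0,\infty]$. If $S$ is countable and $v^*$ is finite, then for every $\varepsilon\in(0,1)$ some one-bit policy has efficiency at least $1-\varepsilon$.*

### 4.3. The stopping problem

Theorems 2 and 4 come from one construction. Its parameters, for $t=0,1,\dots$, are probabilities $\delta_t,\tilde\delta_t\in(0,1]$, *prizes* $G_t\ge1$, and *offers* $c_t^j\ge1$ of *grades* $j=0,\dots,t$.

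For each prize or offer $c$ there is an absorbing state $[c]$ with per-period utility $c$. The other states are the triples
$$(n,t,y),\qquad 0\le n\le t,\quad y=(y_t,y_{t+1},\dots)\in Y_t:=\prod_{i\ge t}\{0,\dots,i\}.$$
Here $n$ is the date, $t$ is the first date at which stopping is possible, and $y$ lists the grades of the coming offers.

- If $n<t$, the agent must *continue* and receives utility $1$. The next state is $(n+1,t,y)$ with probability $\tilde\delta_t$, and $[G_t]$ otherwise.
- If $n=t$ and the agent *continues*, the utility is $1$. The next state is $(t+1,t+1,(y_{t+1},y_{t+2},\dots))$ with probability $\delta_t$, and $[G_t]$ otherwise.
- If $n=t$ and the agent *stops*, the utility is $c=c_t^{y_t}$ and the next state is $[c]$.

We call this the *full model*. Its state space is a topological sum of countably many Cantor sets and points, so we may identify it with a closed subset of $\mathbb R$. The *countable model* keeps only the lists $y=(t,t+1,\dots)$. Both models are elementary.

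Put
$$g_t(z):=W\big(1,\phi^{-1}(\delta_t\phi(z)+(1-\delta_t)\phi(G_t))\big),$$
and define $\tilde g_t$ in the same way with $\tilde\delta_t$. For $n\ge t$ let
$$\Gamma_{t,n}:=\underbrace{\tilde g_t\circ\dots\circ\tilde g_t}_{t\text{ times}}\circ g_t\circ g_{t+1}\circ\dots\circ g_{n-1}.$$
An agent who starts at $(0,t,y)$ and stops at date $n$, unless absorbed earlier, has recursive utility $\Gamma_{t,n}(c_n^{y_n})$.

**Proposition 1.** *Suppose there are positive numbers $\ell_t,h_t$ with $\ell_t/h_t\to0$, and integers $j(t)\ge t$, such that*

- **(L1)** *$\Gamma_{t,n}(c_n^j)\le\ell_t$ whenever $j\le t\le n$;*
- **(L2)** *$\Gamma_{t,n}(c_n^j)\ge h_t$ whenever $j(t)\le j\le n$.*

*If the value is finite, then every Markov policy in the countable model, and every finite-memory policy in the full model, has efficiency $0$.*

The proof and the choice of parameters are given in Appendix D.

## 5. Applications to particular certainty equivalents

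*The entropic case.* Here $R(z)=|r|z$, so Theorem 2 applies for every $r<0$. The parameters can be written explicitly.

**Example 1.** Let
$$\delta_t=\tilde\delta_t=\delta:=\gamma/2,\qquad c_t^j:=(j+1)\gamma^{-t},\qquad G_t:=(t+1)^2\gamma^{-t-1}.$$
Put $D:=|r|^{-1}\ln(1/\delta)$. The certainty equivalent in $g_t(z)$ lies between $\min\{z,G_t\}$ and $z+D$. Hence
$$g_t(z)\ge\gamma\min\{z,G_t\},\qquad g_t(z)^p\le\beta z^p+1-\beta+\beta D^p.$$
Backward induction gives
$$\min\{j+1,(t+1)^2\}\le\Gamma_{t,n}(c_n^j)\le\Big[(j+1)^p+1+\frac{\beta D^p}{1-\beta}\Big]^{1/p}.$$
Thus (L1) and (L2) hold with $h_t=(t+1)^2$ and $\ell_t$ of order $t$. Define

$$\omega([c]):=c,\qquad\omega(n,t,y):=\omega_t:=\sum_{i\ge0}\delta^iG_{t+i}.\tag{5}$$

The series converges, $c_t^j\le G_t\le\omega_t$, and $\omega_t=G_t+\delta\omega_{t+1}$. Therefore (W) holds with $\kappa=1$.

The example has a simple interpretation. At high utility levels the agent values a lottery almost at its worse outcome. An agent who starts at $(0,t,y)$ should therefore wait for a grade of order $t^2$. At that moment an agent with a later first stopping date may be in the same state in the same period, and needs a much higher grade. A Markov policy cannot tell the two apart.

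*The Epstein–Zin case and its translates.* Let $\phi(z)=(z+b)^d/d$ with $b\ge0$ and $0\ne d\le1$. Then (R) holds and $\bar R=1-d$. For $d\in(0,1]$, which includes risk neutrality, Theorems 1 and 3 apply. For every $d<0$, Theorem 2 applies. Thus, with $b=0$, the failure occurs whenever relative risk aversion and the elasticity of intertemporal substitution $1/(1-p)$ both exceed one.

*The logarithmic case.* For $\phi(z)=\ln(z+b)$ with $b\ge0$ we have $\bar R=1$. Theorems 1 and 4 both apply, so this case separates the two thresholds.

## 6. Concluding remarks

The failure in Theorem 2(a) concerns uniformity in the initial state, which is part of the definition of optimality in [8]. For a fixed initial state in a countable model, stationary policies approach the value by Lemma 6.

The proof of Theorem 1(b) uses $\bar R\le1$ only through part (a). Hence, in the models of Theorem 2, the Koopmans equation of some stationary policy has more than one solution in $\mathcal M_\omega$.

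For $p<0$ there is no threshold for the existence of an optimal policy. In that case [8] starts from $U_1(f)=(1-\beta)^{1/p}u(\cdot,f(\cdot))$, and the finite-horizon utilities decrease. Under (U1)–(U3) and (W), the argument at the end of Appendix B shows that the finite-horizon values decrease to a function $w\ge v^*$ with $w=\mathcal T_fw$ for some $f\in\Phi$. Since $\mathcal T_fw\le U_1(f)$, iteration gives $w\le U_n(f)$ for all $n$. So $f$ is optimal.

We have not considered randomised policies, nor functions $\phi$ that violate (R).

## 7. Appendix

Appendix A proves the basic inequality for $\bar R\le1$. Appendix B deduces Theorem 1 from it. Appendix C contains the proofs of Theorems 3 and 5, and Appendix D completes the examples.

### 7.1. Appendix A

In this part $\bar R\le1$. Thus $\phi'$ is non-increasing and $z\phi'(z)$ is non-decreasing. In particular, $\phi(\infty)=\infty$.

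For $k>0$ and $0<x\le v<\infty$, let $E_k(x,v)$ be the smallest $y\in[0,x]$ such that

$$\phi(x)-\phi(y)\le k\,[\phi(v)-\phi(x)].\tag{6}$$

This function is continuous, non-decreasing in $x$, and non-increasing in $v$ and $k$. Also $E_k(x,x)=x$. With $b:=1+1/p$, define
$$\Psi_k(x,v):=\sup_{0<\tau<1}(1-\tau)^{1/p}E_{k\tau^{-b}}(x,v).$$
The function $\Psi_k$ is lower semicontinuous and has the same monotonicity. Moreover, $\Psi_k\le E_k\le x$ and $\Psi_k(z,z)=z$. Consequently,

$$\Psi_k(x,v)\to z\quad\text{as}\quad(x,v)\to(z,z),\ z>0.\tag{7}$$

**Lemma 4.** *(a) $\Psi_k(x,v)\le x(x/v)^k$.*

*(b) If $\bar R<1$ and $k(1-\bar R)\ln(v/x)\ge1$, then $\Psi_k(x,v)=0$.*

*(c) Let $f\in\Phi$, and let $x,v$ be Borel functions with $1\le x\le v<\infty$ and $\mathcal T_fv<\infty$. Then*
$$\Psi_k(\mathcal T_fx,\mathcal T_fv)\le\mathcal T_f\,\Psi_k(x,v).$$

**Proof.** Since $z\phi'(z)$ is non-decreasing, for $0<y\le x\le v$ we have
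$$\phi(x)-\phi(y)\le x\phi'(x)\ln(x/y),\qquad\phi(v)-\phi(x)\ge x\phi'(x)\ln(v/x).$$
So $y=x(x/v)^k$ satisfies (6), which proves (a).

If $\bar R<1$, then (2) gives $\phi'(z)\le\phi'(x)(x/z)^{\bar R}$ for $z\le x$. Hence $\phi(x)-\phi(0)\le x\phi'(x)/(1-\bar R)$. Under the hypothesis of (b), $y=0$ therefore satisfies (6).

For (c), fix $s$ and abbreviate $M(\cdot)(s,f(s))$ to $M(\cdot)$. Put $\alpha:=(1-\beta)u(s,f(s))^p$ and $J(z):=(\alpha+z^p)^{1/p}$. Then $\mathcal T_fx(s)=J(\bar x)$ and $\mathcal T_fv(s)=J(\bar v)$, where $\bar x:=\gamma M(x)$ and $\bar v:=\gamma M(v)$.

*Step 1: averaging and discounting.* Let $l>0$. Integrating (6) gives $E_l(M(x),M(v))\le M(E_l(x,v))$.

Next, suppose numbers $y_0\le x_0\le v_0$ satisfy (6) with constant $l$. Put $\sigma:=\gamma\phi'(\gamma x_0)/\phi'(x_0)$. By Lemma 1,
$$\phi(\gamma x_0)-\phi(\gamma y_0)\le\sigma[\phi(x_0)-\phi(y_0)]\le l\sigma[\phi(v_0)-\phi(x_0)]\le l[\phi(\gamma v_0)-\phi(\gamma x_0)].$$
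Thus $E_l(\gamma x_0,\gamma v_0)\le\gamma E_l(x_0,v_0)$. Together these facts give

$$E_l(\bar x,\bar v)\le\gamma M(E_l(x,v)).\tag{8}$$

*Step 2: current utility.* Let $\Lambda:=J(\bar x)/\bar x$ and $L:=\Lambda^p=1+\alpha/\bar x^p$. The ratio $J(z)/z$ is decreasing. For $y\le\bar x$ we therefore have $J(y)\ge\Lambda y$. As $\phi'$ is non-increasing,
$$\phi(J(\bar x))-\phi(J(y))\le\phi(\Lambda\bar x)-\phi(\Lambda y)\le\Lambda[\phi(\bar x)-\phi(y)].$$
For $z\ge\bar x$, monotonicity of $z\phi'(z)$ gives
$$(\phi\circ J)'(z)=\phi'(J(z))\Big(\frac{J(z)}z\Big)^{1-p}\ge\phi'(z)\Big(\frac{J(z)}z\Big)^{-p}\ge\Lambda^{-p}\phi'(z).$$
Hence $\phi(\bar v)-\phi(\bar x)\le\Lambda^p[\phi(J(\bar v))-\phi(J(\bar x))]$. Take $y=E_l(\bar x,\bar v)$ and note that $\Lambda^{1+p}=L^b$. We obtain

$$E_{lL^b}(J(\bar x),J(\bar v))\le J(E_l(\bar x,\bar v)).\tag{9}$$

*Step 3: absorbing the factor $L^b$.* Fix $\tau\in(0,1)$ and put
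$$I:=(1-\tau)\,E_{k\tau^{-b}}(J(\bar x),J(\bar v))^p.$$
We must show that $I\le\alpha+\beta M(\Psi_k(x,v))^p$. Let $\tau':=\tau L$. If $\tau'\ge1$, then
$$I\le(1-1/L)J(\bar x)^p=\alpha.$$

If $\tau'<1$, put $l:=k(\tau')^{-b}$ and $e:=E_l(\bar x,\bar v)$. Then $lL^b=k\tau^{-b}$. Since $e\le\bar x$, we have $\tau'e^p\le\tau(\alpha+e^p)$. So (9) gives
$$I\le(1-\tau)(\alpha+e^p)\le\alpha+(1-\tau')e^p.$$
Finally, by (8) and Lemma 1,
$$(1-\tau')^{1/p}e\le\gamma M\big((1-\tau')^{1/p}E_l(x,v)\big)\le\gamma M(\Psi_k(x,v)).\qquad\Box$$

### 7.2. Appendix B

Assume (W). By Lemma 1,

$$H(s,a,c\,\omega)\le(1-\beta+\beta\kappa^pc^p)^{1/p}\,\omega(s),\qquad c>0.\tag{10}$$

Put $B_0:=[(1-\beta)/(1-\beta\kappa^p)]^{1/p}$ and $B:=2^{1/p}B_0$. Then $\mathcal T(c\,\omega)\le c\,\omega$ for $c\ge B_0$, so $v^*\le B_0\omega$ by (4). Iterating (10) gives

$$\mathcal T_f^n(c\,\omega)\le\big(B_0^p+(\beta\kappa^p)^nc^p\big)^{1/p}\omega.\tag{11}$$

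The same iteration shows that every solution in $\mathcal M_\omega$ to the Koopmans or Bellman equation is at most $B_0\omega$.

**Proof of Theorem 1.** (a) The functions $\mathcal T_f^n(B\omega)$ decrease to some $v\ge1$. By dominated convergence, $v=\mathcal T_fv$, and hence $v\le B_0\omega$. Every solution in $\mathcal M_\omega$ lies between $U(f)$ and $v$. It remains to prove that $v\le U(f)$.

Let $\eta:=1/(\gamma\kappa)>1$ and $v_n:=\mathcal T_f^{2n}(\eta^nv)$. By (11), $\mathcal T_f^n(\eta^nv)\le B\omega$. Thus $v\le v_n\le\mathcal T_f^n(B\omega)$, and $v_n\to v$ pointwise. Fix $k>0$ and put $y_n:=\Psi_k(v,\eta^nv)$. Applying Lemma 4(c) $2n$ times and using (7), we get

$$\mathcal T_f^{2n}y_n\ge\Psi_k(v,v_n)\longrightarrow v.\tag{12}$$

*Case $\bar R<1$.* By Lemma 4(b), $y_n\equiv0$ for large $n$. Then (12) says that $U(f)\ge v$.

*Case $\bar R=1$.* Choose $z_0\ge1$ with $R(z_0)\ge1-p$. For numbers $u,y\ge1$ and $w:=W(u,y)$,
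$$\frac{\partial_y\phi(W(u,y))}{\phi'(y)}=\beta\exp\int_y^w(1-p-R(z))\frac{dz}z .$$
If $w\le y$, this is at most $\beta(y/w)^p\le1$. If $w>y$, it is at most $z_0$. Hence, for $x,x'\in\mathcal M_\omega$ with $1\le x\le x'$,
$$\phi(\mathcal T_fx'(s))-\phi(\mathcal T_fx(s))\le z_0\int[\phi(x')-\phi(x)]\,dq(\cdot|s,f(s)).$$
By Lemma 4(a), $\phi(1+y_n)-\phi(1)\le\phi'(1)\eta^{-kn}B_0\omega$. Therefore
$$\phi\big(\mathcal T_f^{2n}(1+y_n)\big)-\phi\big(\mathcal T_f^{2n}1\big)\le(z_0\kappa)^{2n}\eta^{-kn}\phi'(1)B_0\,\omega.$$
Take $k$ with $\eta^k>(z_0\kappa)^2$, so that the right-hand side tends to zero. Since $\mathcal T_f^{2n}1\le U(f)$, relation (12) gives $v\le U(f)$.

(b) Let $w$ be upper semicontinuous with $1\le w\le B\omega$. The function $\phi(1)+\phi'(1)B\omega-\phi(w)$ is non-negative and lower semicontinuous. By (U3), its integral with respect to $q$ is lower semicontinuous on $\mathbb K$. The integral of $\omega$ is continuous, so $M(w)$ and $H(\cdot,\cdot,w)$ are upper semicontinuous.

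By Lemma 2(a), the functions $\mathcal T^n(B\omega)$ are upper semicontinuous. They decrease to an upper semicontinuous function $w\ge1$. Lemma 2 and dominated convergence give $w=\mathcal Tw=\mathcal T_fw$ for some $f\in\Phi$. By (a) and (4),
$$v^*\le w=U(f)\le v^*.$$
So $f$ is optimal. Any solution to (1) in $\mathcal M_\omega$ is at least $v^*$ by (4), and at most $\mathcal T^n(B\omega)$ for every $n$. It therefore equals $v^*$. $\Box$

### 7.3. Appendix C

In this part $S=\{s^1,s^2,\dots\}$ is countable. The next two lemmas hold for every $\bar R$.

**Lemma 5.** *If $x\ge0$ is bounded and $x\le\mathcal T_fx$, then $x\le U(f)$.*

**Proof.** Let $c$ be the largest number in $[0,1]$ with $cx\le U(f)$. It is positive, since $U(f)\ge1$. By (3),
$$U(f)^p\ge(\mathcal T_f(cx))^p\ge c^px^p+(1-c^p)(1-\beta).$$
As $x$ is bounded, this contradicts the maximality of $c$ unless $c=1$. $\Box$

**Lemma 6.** *We have $v^*=\lim_n\mathcal T^n1=\mathcal Tv^*$. If $v^*$ is finite, $F\subset S$ is finite and $\rho<1$, then there are a finite set $F'\supset F$, a policy $f\in\Phi$ and a function $x$ such that*
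$$1\le x\le\mathcal T_fx,\qquad x\le U(f),\qquad x=1\text{ off }F',\qquad x\ge\rho v^*\text{ on }F.$$

**Proof.** The operator $\mathcal T$ commutes with increasing limits of functions that are at least $1$. So $w:=\lim_n\mathcal T^n1$ is its least fixed point above $1$, and $v^*\le w$ by (4).

Let $\mathcal T_{[N]}v$ equal $\min\{N,\mathcal Tv\}$ on $\{s^1,\dots,s^N\}$ and $1$ elsewhere. Put $w_N:=\lim_n\mathcal T_{[N]}^n1$. Then $w_N=\mathcal T_{[N]}w_N\le\mathcal Tw_N$ and $w_N\le w$. The functions $w_N$ increase to a fixed point of $\mathcal T$, which must be $w$.

For $c\in(0,1)$, inequality (3) gives $\mathcal T(cw_N)>cw_N$ at every state. Choose $f$ with $\mathcal T_f(cw_N)\ge cw_N$, and put $x:=\max\{1,cw_N\}$. Then $x\le\mathcal T_fx$, so $x\le U(f)\le v^*$ by Lemma 5. Letting $c\to1$ and $N\to\infty$ shows that $w=v^*$. For $c$ close to $1$ and $N$ large, $f$ and $x$ have the stated properties. $\Box$

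In both proofs below, fix numbers $\rho_i\in(0,1)$ with $\prod_{i\ge1}\rho_i\ge1-\varepsilon$.

**Proof of Theorem 3.** Following Ornstein [15], we fix the action on more and more states. Lemma 4 takes the place of his linear estimates.

Start with the action sets $A_0(\cdot):=A(\cdot)$. Suppose $A_{i-1}(\cdot)$ has been defined, and let $v=v_{i-1}\le v^*$ be the value of the corresponding model. Choose $k$ with $k(1-\bar R)\ln(1/\rho_i)\ge1$. Apply Lemma 6 to this model with $F=\{s^i\}$. By (7), we can choose $f$ and $x$ so that
$$y:=\Psi_k(x,v)\quad\text{satisfies}\quad y(s^i)\ge\rho_iv(s^i).$$
Since $x\le\mathcal T_fx\le\mathcal T_fv\le v$, Lemma 4(c) gives
$$y\le\Psi_k(\mathcal T_fx,\mathcal T_fv)\le\mathcal T_fy.$$
The function $y\le x$ is bounded. By Lemma 4(b), it vanishes outside $D:=\{x>\rho_iv\}$.

Put $A_i(s):=\{f(s)\}$ on $D$, and $A_i(s):=A_{i-1}(s)$ elsewhere. Every selector $g$ of $A_i(\cdot)$ satisfies $y\le\mathcal T_gy$. By Lemma 5,

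$$U(g)(s^i)\ge\rho_iv_{i-1}(s^i).\tag{13}$$

We claim that the new value satisfies $v_i\ge\rho_iv_{i-1}$. The policy $f$ is still available, so on $D$ we have $v_i\ge U(f)\ge x\ge\rho_iv_{i-1}$. Let $\mathcal T'$ be the Bellman operator for $A_{i-1}(\cdot)$. We show by induction that $\rho_i(\mathcal T')^n1\le v_i$. This is clear for $n=0$, and on $D$ it holds for all $n$. Outside $D$ the action sets are unchanged, so (3) and Lemma 6 give
$$\rho_i(\mathcal T')^{n+1}1\le\mathcal T'\big(\rho_i(\mathcal T')^n1\big)\le\mathcal T'v_i=v_i.$$
Letting $n\to\infty$ proves the claim.

For each $s$, the decreasing sequence $A_i(s)$ changes at most once. Hence some $g$ is a selector of all the $A_i(\cdot)$. By (13) and the claim, $U(g)(s^i)\ge\rho_1\cdots\rho_i\,v^*(s^i)$ for every $i$. $\Box$

**Proof of Theorem 5.** Put $F_0:=\emptyset$. For $k\ge1$, apply Lemma 6 to $F_{k-1}\cup\{s^k\}$ and $\rho_k$. Call the resulting objects $F_k$, $f_k$ and $x_k$. Let
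$$N(s):=\min\{k:s\in F_k\},\qquad\lambda_k:=\prod_{i<k}\rho_i.$$

In state $s$ with bit $m\in\{0,1\}$, the agent's *target* is $k:=N(s)+m$, and the action is $f_k(s)$. The initial bit is $1$. After a move to $s'$, the new bit is $m'=1$ if $N(s')<k$, and $m'=0$ otherwise. This defines a one-bit policy $\pi$. We regard it as a stationary policy on $S\times\{0,1\}$, with operator $\mathcal T_\pi$.

Fix $K$. Define a bounded function by $X(s,m):=\max\{1,\lambda_kx_k(s)\}$ if the target $k$ is at most $K$, and $X(s,m):=1$ otherwise. Suppose $k\le K$, and let $(s',m')$ be a successor with target $k'$. We claim that

$$X(s',m')\ge\lambda_kx_k(s').\tag{14}$$

If $N(s')>k$, then $x_k(s')=1$ and (14) is clear. Otherwise $k'\le k$, and the case $k'=k$ is immediate. If $k'<k$, then $m'=1$ and $s'\in F_{k'-1}$. Hence
$$\lambda_{k'}x_{k'}(s')\ge\lambda_{k'}\rho_{k'}v^*(s')\ge\lambda_kx_k(s').$$

By (14) and (3), $\mathcal T_\pi X(s,m)\ge\lambda_k\mathcal T_{f_k}x_k(s)\ge\lambda_kx_k(s)$. Also $\mathcal T_\pi X\ge1$ everywhere, so $X\le\mathcal T_\pi X$. Apply Lemma 5 with $K=N(s)+1$. It gives
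$$U(\pi)(s)\ge\lambda_Kx_K(s)\ge\lambda_K\rho_Kv^*(s)\ge(1-\varepsilon)v^*(s).\qquad\Box$$

### 7.4. Appendix D

**Proof of Proposition 1.** From a state $(0,t,y)$ there is only one path that avoids the absorbing states. Along it, date $n$ is period $n+1$. If $y$ is unbounded, then $v^*(0,t,y)\ge h_t$ by (L2).

A policy that accepts a grade at most $t$ on this path has utility at most $\ell_t$, by (L1). So does a policy that never stops, because its $n$-period utility is at most $\Gamma_{t,n}(c_n^0)$ for $n\ge t$. It is therefore enough to find arbitrarily large $t$, with unbounded $y\in Y_t$, for which the given policy behaves in one of these two ways.

*The countable model.* Let $(f_n)$ be a Markov policy. Let $D$ be the set of those $t$ for which $f_{t+1}$ stops at $(t,t,(t,t+1,\dots))$. If $D$ is infinite, take $t\in D$; the accepted grade is then $t$. If $D$ is finite, take $t$ beyond all its elements; the policy then never stops.

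*The full model.* We adapt the argument of [10] that the shift on $[\mathbb N]^\infty$ has no finite Borel colouring. For $X=\{x_0<x_1<\cdots\}\in[\mathbb N]^\infty$, put
$$t_k(X):=x_{k+x_k},\qquad k\ge0.$$
This sequence is strictly increasing, and $t_k(X)\ge x_k$. Define $y(X)\in Y_{t_0(X)}$ by placing grade $x_k$ at date $t_k(X)$ and grade $0$ at all other dates. This list is unbounded. For $X':=X\setminus\{x_0\}$ we have $t_k(X')=t_{k+1}(X)$. Thus $y(X')$ is the tail of $y(X)$ that begins at date $t_1(X)$.

Let $\pi$ have the finite memory set $Q$. For $m\in Q$, run $\pi$ along the non-absorbed path from the state $(t_0(X),t_0(X),y(X))$, starting in period $t_0(X)+1$ with memory $m$. Put $\Theta_X(m):=\text{stop}$ if it stops before date $t_1(X)$. Otherwise let $\Theta_X(m)$ be its memory at that date.

The functions $t_0,t_1$ are locally constant, and $y(\cdot)$ is continuous. So $X\mapsto\Theta_X$ is a Borel map into the finite set $(Q\cup\{\text{stop}\})^Q$. By Lemma 3, it has a constant value $\Theta$ on the infinite subsets of some $X$. After deleting initial elements of $X$, we may assume that $x_0\ge|Q|$ and that $t:=t_0(X)$ is as large as we wish.

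Start at $(0,t,y(X))$. Until the policy stops, its memory at the dates $t_0(X),t_1(X),\dots$ follows an orbit of $\Theta$. If it has not stopped before date $t_{|Q|}(X)$, a memory value has been repeated, and it never stops. Otherwise the accepted grade is at most $x_{|Q|-1}\le x_{x_0}=t$. $\Box$

**Proof of Theorem 2.** Put $\nu:=\bar R-1\in(0,\infty]$, with the convention $1/\infty=0$. By (2), $\phi(\infty)$ is finite. Let $\chi:=\phi(\infty)-\phi$. Since $\chi(\lambda z)=\int_z^\infty\lambda\phi'(\lambda\xi)\,d\xi$, identity (2) gives

$$\lambda^{-\nu}\le\frac{\chi(\lambda z)}{\chi(z)}\le\lambda^{1-R(z)},\qquad\lambda>1.\tag{15}$$

Choose $\delta\in(0,1)$ so that $\rho:=\delta^{1/\nu}/\gamma$ satisfies $1<\rho<1/\delta$. For finite $\nu$, take $\delta$ slightly above $\gamma^\nu$. For $\nu=\infty$, take $\delta=\gamma/2$. We set $\delta_t=\tilde\delta_t=\delta$ for all $t$, so that $\tilde g_t=g_t$.

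*Step 1: an infinite prize.* Put $m(z):=\chi^{-1}(\delta\chi(z))$ and $g(z):=W(1,m(z))$. Then $g_t\le g$, whatever the prize $G_t$ is. By (15), $m(z)/z\to\delta^{-1/\nu}$ as $z\to\infty$. Hence $g(z)/z\to1/\rho$.

Choose $Z_0\ge1$ such that $\nu_0:=R(Z_0)-1>0$ and $g(z)<z$ for all $z\ge Z_0$. Define $Z_{k+1}>Z_k$ by $g(Z_{k+1})=Z_k$. A finite limit of this sequence would be a fixed point of $g$. So $Z_k\to\infty$ and $Z_{k+1}/Z_k\to\rho$.

*Step 2: the parameters.* With $\iota(j):=\lfloor\sqrt j\rfloor$, put
$$c_t^j:=Z_{t+\iota(j)},\qquad G_t:=(t+1)^{2/\nu_0}\,Z_{t+1+2\iota(t)}.$$
Then $c_t^j\le G_t$ and $G_t^{1/t}\to\rho<1/\delta$. So (5) defines a weight for which (W) holds with $\kappa=1$. In particular, the value is finite.

Since $\Gamma_{t,n}$ is a composition of $n$ maps bounded by $g$, we have $\Gamma_{t,n}(c_n^j)\le Z_{\iota(j)}$. This gives (L1) with $\ell_t:=Z_{\iota(t)}$.

*Step 3: condition (L2).* Let $Z_0\le z\le Z_{t+1+2\iota(t)}$, and let $m_t(z)\in[z,m(z)]$ be the certainty equivalent appearing in $g_t(z)$. Using (15) twice,
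$$\Big(\frac{m(z)}{m_t(z)}\Big)^{\nu_0}\le\frac{\chi(m_t(z))}{\chi(m(z))}\le1+\frac{\chi(G_t)}{\delta\chi(z)}\le1+\frac1{\delta(t+1)^2}=:\theta_t^{-\nu_0}.$$
Thus $g_t(z)\ge\theta_tg(z)$. By Lemma 1, also $g_t(cz)\ge c\,\theta_tg(z)$ for $c\in(0,1]$. The numbers $\theta_t$ increase, and $\theta:=\prod_{t\ge0}\theta_t>0$.

Fix $t$ and put $i:=2\iota(t)$. The map used in $\Gamma_{t,n}$ at date $k$ is $g_{\max\{k,t\}}$. By the preceding estimate, it sends $cZ_{k+1+i}$ to at least $c\,\theta_kZ_{k+i}$. Hence $\Gamma_{t,n}(Z_{n+i})\ge\theta Z_i$. Condition (L2) follows with $j(t):=4t$ and $h_t:=\theta Z_{2\iota(t)}$. Since $\rho>1$, we have $\ell_t/h_t\to0$, and Proposition 1 applies. $\Box$

**Proof of Theorem 4.** Normalise $\phi(1)=0$. Since $\bar R=1$, we have $\phi(\infty)=\infty$. By (2) and l'Hôpital's rule,

$$\phi(cz)/\phi(z)\to1\quad\text{as }z\to\infty,\quad\text{for every }c>0.\tag{16}$$

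Take $G_t=1$ and $\tilde\delta_t=1$, and put $w(z):=W(1,z)$. Then $\tilde g_t=w$ and $g_t(z)=w(\phi^{-1}(\delta_t\phi(z)))$. Both maps are increasing homeomorphisms of $[1,\infty)$, and $\gamma z\le w(z)\le z$ there.

For $j\in\{0,1,\dots,\infty\}$ define
$$z_0^j:=2-\frac1{j+1},\qquad z_{t+1}^j:=g_t^{-1}(z_t^j).$$
For each $t$, the numbers $z_t^j$ increase strictly to $z_t^\infty$ as $j\to\infty$.

We choose the $\delta_t$ successively. Note that
$$\phi(z_{t+1}^j)=\phi(w^{-1}(z_t^j))/\delta_t.$$
As $\delta_t\to0$, the number $z_{t+1}^\infty$ tends to infinity, while $\phi(z_{t+1}^{t+1})/\phi(z_{t+1}^\infty)$ is a constant smaller than $1$. By (16), $z_{t+1}^{t+1}/z_{t+1}^\infty\to0$. Choose $\delta_t$ so that this ratio is at most $\gamma^{t+1}/(t+1)$.

Put $c_t^j:=z_t^j$. Then $\gamma^tz_t^j\le\Gamma_{t,n}(c_n^j)\le z_t^j$. So (L1) and (L2) hold with $\ell_t:=z_t^t$ and $h_t:=\gamma^tz_t^\infty/2$. Moreover, $\ell_t/h_t\le2/t$ for $t\ge1$.

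Finally, the function $V(n,t,y):=z_t^\infty$, $V([c]):=c$ satisfies $\mathcal TV\le V$. By (4) the value is finite, and Proposition 1 applies. $\Box$
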